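# Bandit Phase Retrieval with a Moving Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bandit phase retrieval an action $a$ in the $d$-dimensional unit ball earns $\langle a,\theta\rangle^2$ plus Gaussian noise. Lattimore and Hao showed that the minimax regret is $\tilde\Theta(d\sqrt n)$, although a natural information heuristic predicts $d^{3/2}\sqrt n$. We determine how much of this improvement survives when an adversary moves $\theta$ by a small relative distance $\rho$. The minimax regret is $\tilde\Theta((d+\rho d^{3/2})\sqrt n)$ if the adversary is adaptive, and remains $\tilde\Theta(d\sqrt n)$ if it is oblivious. Even for an arbitrary oblivious sequence, Oja's rule with a random complex step size earns any constant fraction of the optimal reward, up to an additive $\tilde O(d\sqrt n)$. For bandit principal component analysis at rank ten or more, we remove the logarithm from the recent lower bound of Blanchard, Ostrovskii and Saha. We also show that at full rank their rate fails for oblivious adversaries.

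## 1 Introduction

The algorithm of Lattimore and Hao [2021] uses a weak correlation with the parameter to learn faster, which strengthens the correlation in turn. They expected change points to defeat any such warm start. We show that the outcome depends on whether the changes can react to the learner. An adversary that watches the game can erase what has been learned with very small moves. An adversary that commits in advance cannot stop the acceleration, however much it moves.

**Problem setting.** Let $\mathbb B$ and $\mathbb S$ be the unit ball and sphere of $\mathbb R^d$, and let $r\in(0,1]$ be known. In round $t\le n$ the adversary picks $\theta_t\in r\mathbb S$ and the learner simultaneously picks $A_t\in\mathbb B$. The learner observes
$$X_t=\langle A_t,\theta_t\rangle^2+\eta_t,$$
where the $\eta_t$ are independent standard Gaussians.

An *oblivious* adversary fixes $(\theta_t)$ in advance. An *adaptive* adversary may randomise and may use the history $H_{t-1}=(A_s,X_s)_{s<t}$. Define
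$$G_n=\mathbb E\sum_{t=1}^n\langle A_t,\theta_t\rangle^2,\qquad G_n^\star=\max_{a\in\mathbb B}\mathbb E\sum_{t=1}^n\langle a,\theta_t\rangle^2 .$$
The regret is $G_n^\star-G_n$. The maximum is outside the expectation, so our lower bounds do not rely on a comparator chosen with hindsight.

An adversary has *radius* $\rho$ if there is a fixed, unknown $\theta_\star\in r\mathbb S$ such that $\|\theta_t-\theta_\star\|\le\rho r$ always holds. Radius $0$ is the original problem and radius $2$ is no restriction. Let $\mathfrak R_n^{\rm obl}(\rho)$ and $\mathfrak R_n^{\rm ada}(\rho)$ be the minimax regrets against the two kinds of adversary of radius $\rho$, maximised over $r$.

**Contributions.** Throughout, $n,d\ge2$, and $c,C$ are positive universal constants whose values may change between expressions. The first two theorems concern unrestricted adversaries.

**Theorem 1.** *Suppose that $d\ge4$ and $nr^4\le d^3/3$. For every policy and $\alpha\in(0,1]$ there is an adaptive adversary with*
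$$\alpha G_n^\star-G_n\ge\Big(\frac{2\alpha}3-\frac1d\Big)nr^2 .$$
*In particular, $\mathfrak R_n^{\rm ada}(2)\ge\frac15\min(n,d^{3/2}\sqrt n)$ for all $n$.*

**Theorem 2.** *For every $\gamma\in(0,1]$ there is a policy such that, against every oblivious adversary,*
$$\frac{G_n^\star}{1+\gamma}-G_n\le Cd\sqrt{n\log(n)\log(d)/\gamma}.$$
*In particular, $\mathfrak R_n^{\rm obl}(2)\le C(d^2n^2\log(n)\log(d))^{1/3}$.*

Reaching a small constant regret per round therefore takes about $d^2$ rounds against oblivious adversaries and $d^3$ against adaptive ones. For a small radius we obtain both minimax regrets at every horizon.

**Theorem 3.** *If $d\ge12$ and $\rho\le1/100$, then*
$$c\min(n,d\sqrt n)\le\mathfrak R_n^{\rm obl}(\rho)\le Cd\sqrt n\log^{3/2}(n),$$
$$c\min\big(n,(d+\rho d^{3/2})\sqrt n\big)\le\mathfrak R_n^{\rm ada}(\rho)\le C(d+\rho d^{3/2})\sqrt n\log^{3/2}(n).$$
*The adaptive lower bound uses at most $\rho^2d$ change points.*

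Up to logarithms, the rate $d\sqrt n$ thus tolerates adaptive perturbations of relative size $d^{-1/2}$ and no more.

In *bandit principal component analysis* (PCA) the adversary picks symmetric matrices $0\preceq M_t\preceq I$ of rank at most $p$. The learner picks $A_t\in\mathbb S$ and observes the reward $A_t^\top M_tA_t$ without noise. Regret is defined as above.

**Theorem 4.** *For $10\le p\le d$, the minimax regret of bandit PCA against adaptive adversaries is at least $c\min(n,p\sqrt{dn})$. For every $p$, the minimax regret against oblivious adversaries is at most $4(d^2n^2\log(ed))^{1/3}$.*

For example, when $p=d$ and $n=d^3$ the two regrets are $\Omega(d^3)$ and $\tilde O(d^{8/3})$.

**Notation.** The uniform probability measure on $\mathbb S$ is $\sigma$. Mutual information and relative entropy are $I(\cdot\,;\cdot)$ and $\mathrm{KL}(\cdot,\cdot)$. We write $x^*$ for the conjugate transpose and $\|Y\|_4=(\mathbb E\|Y\|^4)^{1/4}$. Densities on the complex unit circle are relative to its uniform probability measure.

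## 2 Related work

**Stochastic setting.** Jun et al. [2019] conjectured a $d^{3/2}\sqrt n$ lower bound for rank-one bandits from a signal-to-noise calculation. Lattimore and Hao [2021] refuted this for phase retrieval. Huang et al. [2021] obtained the rate $\tilde O(d\sqrt n)$ using the noisy power method of Hardt and Price [2014]. Rajaraman et al. [2023] study the same acceleration for other link functions. The parameter is fixed in all of these works.

**Adversarial setting.** Kotłowski and Neu [2019] introduced bandit PCA and proved an upper bound of $\tilde O(d^{3/2}\sqrt n)$ at full rank. Blanchard et al. [2026] showed that the minimax regret is $p\sqrt{dn}$ up to logarithmic factors. Their lower bound uses an adaptive adversary that forces the learner to estimate a subspace. The use of adaptivity and the exponent $3/2$ at full rank are therefore theirs. Their bound loses a logarithmic factor in $n$, which they suspected to be removable.

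Our adversary is different. It removes that factor for $p\ge10$ and also yields the sharp dependence on $\rho$. Our upper bounds show that adaptivity cannot be dispensed with.

Truncated noise can be absorbed into $M_t$ as a multiple of the identity. The full-rank upper bounds just cited then show that Theorem 1 is tight up to logarithms.

| Problem | Oblivious | Adaptive |
|---|---|---|
| Fixed parameter [Lattimore and Hao, 2021] | $\Theta(d\sqrt n)$ | $\Theta(d\sqrt n)$ |
| Radius $\rho\le1/100$ | $\Theta(d\sqrt n)$ | $\Theta((d+\rho d^{3/2})\sqrt n)$ |
| Unrestricted, $G_n^\star/2-G_n$ | $\Theta(d\sqrt n)$ | $\Theta(d^{3/2}\sqrt n)$ |
| Unrestricted, regret | $O(\min(d^{2/3}n^{2/3},d^{3/2}\sqrt n))$ | $\Theta(d^{3/2}\sqrt n)$ |

*Table 1: Rates for noisy phase retrieval with $d$ large and $n\ge d^3$, omitting logarithms.*

**Techniques.** Our adversary is a posterior matching scheme from feedback communication [Shayevitz and Feder, 2011], in the optimal transport form of Ma and Coleman [2011]. We combine it with a transport inequality to show that it barely moves the parameter.

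Our main algorithm modifies the rule of Oja [1982], whose regret has been analysed for stochastic and semi-adversarial data [Allen-Zhu and Li, 2017, Garber, 2019]. The idea of handling non-commuting matrices by averaging over complex exponents comes from the multivariate Golden–Thompson inequality of Sutter et al. [2017].

## 3 Making the information-theoretic heuristic exact

Suppose that $U\sim\sigma$, $a\in\mathbb B$ and $X=r^2\langle a,U\rangle^2+\eta$. Comparing with a unit-variance Gaussian centred at $\mathbb EX$ gives
$$I(U;X)\le\frac{r^4}2\operatorname{Var}\big(\langle a,U\rangle^2\big)\le\frac{r^4(d-1)}{d^2(d+2)}.\tag{1}$$
The heuristic assumes that (1) holds in every round, so that collecting $d$ nats takes $d^3/r^4$ rounds. For a fixed parameter this fails because the posterior stops being uniform [Lattimore and Hao, 2021, §3]. An adaptive adversary can make it uniform again.

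**Lemma 5.** *Let $d\ge3$. Consider a game in which the adversary picks $U_t\in\mathbb S$ and the observation has density $P(\cdot\mid A_t,U_t)$. Suppose that for every action $a$ we have $I(U;X)\le\iota$ when $U\sim\sigma$ and $X\sim P(\cdot\mid a,U)$. Then there are adaptive adversaries indexed by $U_\star\in\mathbb S$ such that, for $U_\star\sim\sigma$ and every policy,*
$$\mathbb E\sum_{t=1}^n\langle A_t,U_t\rangle^2\le\frac nd,\qquad\mathbb E\sum_{t=1}^n\langle U_\star,U_t\rangle^2\ge n\Big(1-\frac{n\iota}{d-2}\Big).$$

*Proof.* Let $\mu_{t-1}$ be the law of $U_\star$ given $H_{t-1}$. The adversary takes the coupling of $\mu_{t-1}$ and $\sigma$ from Lemma 10, and draws $U_t$ from the law of the second coordinate given that the first equals $U_\star$. The measures $\mu_t$ are computed recursively by Bayes' rule, in which the policy cancels. Hence the adversary does not depend on the policy.

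Given $H_{t-1}$, the vector $U_t$ has law $\sigma$ and $A_t$ is independent of $(U_\star,U_t)$. This proves the first inequality. By the chain rule and data processing,
$$I(U_\star;H_t)-I(U_\star;H_{t-1})=I(U_\star;X_t\mid H_{t-1},A_t)\le I(U_t;X_t\mid H_{t-1},A_t)\le\iota .$$
Lemma 10 now gives
$$\mathbb E\|U_t-U_\star\|^2\le\frac{2\,\mathbb E\,\mathrm{KL}(\mu_{t-1},\sigma)}{d-2}=\frac{2I(U_\star;H_{t-1})}{d-2}\le\frac{2(t-1)\iota}{d-2}.$$
Sum over $t$ and use $\langle u,v\rangle^2\ge1-\|u-v\|^2$ for $u,v\in\mathbb S$. ∎

*Proof of Theorem 1.* Apply Lemma 5 with $\theta_t=rU_t$. For $d\ge4$, the bound (1) gives $\iota/(d-2)\le r^4/d^3$. On average over $U_\star$, the action $U_\star$ therefore earns at least $2nr^2/3$, while the learner earns at most $nr^2/d$. Some fixed value of $U_\star$ gives the first claim. For the second, take $\alpha=1$ and $r^4=\min(1,d^3/(3n))$. ∎

## 4 Algorithm for oblivious adversaries

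In this section and the next we assume that $|X_t|\le L$ for a known $L\ge1$. We also assume that $X_t$ has conditional mean $A_t^\top M_tA_t$, where $M_t$ is real symmetric and $0\preceq M_t\preceq I$.

Bandit PCA satisfies this with $L=1$. For phase retrieval, take $M_t=\theta_t\theta_t^\top$ and $L=1+2\sqrt{\log n}$, and let the policy clip its observations to $[-L,L]$. Replacing $\eta_t$ by $\eta_t\mathbf 1(|\eta_t|\le L-1)$ changes the game with probability at most $1/n$, so it changes $G_n$ and $G_n^\star$ by at most one.

Our algorithms use the following one-round routine. To *probe $u\in\mathbb S$ at level $\gamma\in(0,1]$*, sample $k$ uniformly from $\{1,\dots,d\}$ and put $y_\pm=u\pm\sqrt\gamma e_k$. Choose the sign $S=\pm1$ with probability $\|y_\pm\|^2/(2+2\gamma)$ and play $y_S/\|y_S\|$. If the current matrix is $M$, then expanding $y_\pm^\top My_\pm$ shows that the reward satisfies
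$$\mathbb E[X\mid k]\ge\frac{u^\top Mu}{1+\gamma},\qquad\mathbb E[SX\mid k]=\frac{2\sqrt\gamma}{1+\gamma}\,e_k^\top Mu.\tag{2}$$

> **Algorithm 1.** Let $\kappa=\dfrac{\sqrt{2\gamma}}{L(1+\gamma)}$ and $\lambda=\dfrac\kappa d\sqrt{\dfrac{\log(ed)}{5n}}$.
>
> Sample $\phi\in[-\frac\pi2,\frac\pi2]$ with density $\frac2\pi\cos^2\phi$ and set $z=\lambda e^{i\phi}$. Sample $w_1$ uniformly from the unit sphere of $\mathbb C^d$. For $t=1,\dots,n$:
>
> 1. Write $x_t=w_t/\|w_t\|$ as $\chi(u_0+iu_1)/\sqrt2$, with $|\chi|=1$ and $u_0,u_1\in\mathbb S$.
> 2. Sample $j$ uniformly from $\{0,1\}$ and probe $u_j$ at level $\gamma$, obtaining $k_t,S_t,X_t$.
> 3. Sample $\zeta_t$ from the unit circle with density $\zeta\mapsto1+\frac{S_tX_t}L\operatorname{Re}(\bar\zeta\chi i^j)$.
> 4. Set $w_{t+1}=w_t+z\|w_t\|\frac{2d}\kappa\zeta_te_{k_t}$.

Line 1 only requires a phase $\chi$ with $\operatorname{Re}(\bar\chi^2x_t^\top x_t)=0$, which always exists. The iterates are almost surely non-zero, and $\kappa^2\le1/2$. On average, Line 4 is Oja's update $w\mapsto(I+zM_t)w$. Line 3 shapes the noise so that it cannot reduce the expected logarithm of the correlation with any fixed vector.

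**Theorem 6.** *For every fixed sequence $(M_t)$ and every $a\in\mathbb S$, Algorithm 1 satisfies*
$$\mathbb E\sum_{t=1}^nA_t^\top M_tA_t\ge\frac1{1+\gamma}\sum_{t=1}^na^\top M_ta-3Ld\sqrt{n\log(ed)/\gamma}.$$

*Proof.* Let $\mathbb E_z$ denote expectation for a given step size $z$, and let $\Gamma(z)=\mathbb E_z\sum_tx_t^*M_tx_t$. We have $x_t^*M_tx_t=\frac12(u_0^\top M_tu_0+u_1^\top M_tu_1)$. By (2), the expected reward is therefore at least $\mathbb E\Gamma(z)/(1+\gamma)$.

The first three steps bound $\Gamma(z)$ from below in terms of a random polynomial. The last step averages over $z$.

**Step 1: Growth of the norm.** Put $b_t=e_{k_t}^\top M_tx_t$. By (2), the density of $\zeta_t$ given the past and $k_t$ is $1+\kappa\operatorname{Re}(\bar\zeta b_t)$. Its moments are
$$\mathbb E\zeta_t=\kappa b_t/2,\qquad\mathbb E\zeta_t^\ell=0\quad\text{for }\ell\ge2.\tag{3}$$
Averaging over $k_t$ shows that $\frac{2d}\kappa\zeta_te_{k_t}$ has conditional mean $M_tx_t$. Hence $\|w_{t+1}\|^2/\|w_t\|^2$ has conditional mean
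$$1+2\operatorname{Re}(z)\,x_t^*M_tx_t+4\lambda^2d^2/\kappa^2 .$$
Since $\log x\le x-1$,
$$\mathbb E_z\log\|w_{n+1}\|\le\operatorname{Re}(z)\Gamma(z)+2n\lambda^2d^2/\kappa^2.\tag{4}$$

**Step 2: Another construction of the iterates.** For $|v|<1$, let $\nu_v$ be harmonic measure on the unit circle seen from $v$. Its density is the Poisson kernel and its $\ell$th moment is $v^\ell$.

Sample all the indices $k_t$ in advance, together with independent points $\omega_t$ of the circle having density $1+\operatorname{Re}\omega$. In round $t$, draw $\zeta_t$ from $\nu_{\kappa\omega_tb_t}$ and apply Line 4.

We have $\mathbb E\omega_t=1/2$ and $\mathbb E\omega_t^\ell=0$ for $\ell\ge2$. After averaging over $\omega_t$, the moments of $\zeta_t$ are again given by (3). Moments determine a probability measure on the circle, so $(w_t)$ has the same law in both constructions.

**Step 3: Removing the noise.** Define
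$$N_t=2d\,\omega_te_{k_t}e_{k_t}^\top M_t,\qquad\Pi_t(z)=(I+zN_n)\cdots(I+zN_t),\qquad\Pi_{n+1}(z)=I.$$
Condition on $(k_t,\omega_t)_{t\le n}$. Because the adversary is oblivious, all the matrices $\Pi_t(z)$ are now fixed.

Given $w_1,\dots,w_t$, the number $a^\top\Pi_{t+1}(z)w_{t+1}$ is an affine function of $\zeta_t$. Its value at $\zeta_t=\kappa\omega_tb_t$ is $a^\top\Pi_t(z)w_t$. The logarithm of the modulus of an affine function is subharmonic, so $\mathbb E_z\log|a^\top\Pi_t(z)w_t|$ is non-decreasing in $t$.

For any unit $y\in\mathbb C^d$, the variable $|y^*w_1|^2$ has law $\mathrm{Beta}(1,d-1)$. Its expected logarithm is $-\sum_{j<d}1/j\ge-\log(ed)$. Writing $f(z)=a^\top\Pi_1(z)a$, we obtain
$$\mathbb E_z\log\|w_{n+1}\|\ge\mathbb E\log|a^\top\Pi_1(z)w_1|\ge\mathbb E\log|f(z)|-\tfrac12\log(ed).\tag{5}$$

**Step 4: Averaging over the step size.** The law of the polynomial $f$ does not depend on the step size. The matrices $N_t$ are independent with means $M_t$, so $f(0)=1$ and $\mathbb Ef'(0)=\sum_ta^\top M_ta$.

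For $x\in\mathbb C^d$ the number $x^*M_tx$ is real. Hence, for real $y$,
$$\mathbb E\|(I+iyN_t)x\|^2=\|x\|^2+4dy^2\|M_tx\|^2\le(1+4dy^2)\|x\|^2 .$$
Iterating and using Jensen's inequality gives $\mathbb E\log|f(iy)f(-iy)|\le4dny^2$.

Apply Carleman's inequality (Lemma 12) to $f$ and take expectations. The coefficients of $f$ are bounded and $f(iy)f(-iy)$ is even in $y$. Both integrands are therefore bounded above, which justifies exchanging the integrals. Using (4) and (5),
$$\begin{aligned}\sum_ta^\top M_ta&\le\frac2{\pi\lambda}\int_{-\pi/2}^{\pi/2}\Big(\lambda\cos(\phi)\,\Gamma(\lambda e^{i\phi})+\frac{2n\lambda^2d^2}{\kappa^2}+\frac{\log(ed)}2\Big)\cos\phi\,\mathrm d\phi+\frac{4dn\lambda}\pi\\&\le\mathbb E\Gamma(z)+\frac{2\log(ed)}{\pi\lambda}+\frac{10n\lambda d^2}{\pi\kappa^2}\\&=\mathbb E\Gamma(z)+\frac{4\sqrt5}\pi\cdot\frac d\kappa\sqrt{n\log(ed)}.\end{aligned}$$
Divide by $1+\gamma$ and substitute the value of $\kappa$. ∎

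*Proof of Theorem 2.* The first claim is Theorem 6 with $L=1+2\sqrt{\log n}$. For the second, Theorem 6 bounds the regret by $\gamma n+3Ld\sqrt{n\log(ed)/\gamma}$. Taking $\gamma^3=L^2d^2\log(ed)/n$ gives
$$4\big(L^2d^2n^2\log(ed)\big)^{1/3}.\tag{6}$$
If this $\gamma$ exceeds one, then (6) exceeds $n$ and there is nothing to prove. ∎

## 5 Algorithms for a small radius

Let $\rho\le1/100$ and $a_\star=\theta_\star/r$. For unit vectors put $D(u,v)=\min(\|u-v\|,\|u+v\|)$. This satisfies the triangle inequality and $D(u,v)^2\le2(1-\langle u,v\rangle^2)$. We may assume that $n\ge d^2$, since otherwise the upper bounds in Theorem 3 are trivial.

Once a good action is known, the problem is strongly concave. Gradient ascent with one-point estimates, as in Agarwal et al. [2010], then works against either adversary.

**Lemma 7.** *Suppose that after some round the learner holds $u\in\mathbb S$ with $D(u,a_\star)\le0.15$. Then it can ensure that the remaining rounds contribute at most $CLd\sqrt{n\log n}$ to the regret.*

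*Proof.* Let $a\in\mathbb S$ attain $G_n^\star$. Since $G_n^\star\ge nr^2(1-\rho^2)$, some possible value of some $\theta_t$ satisfies $D(a,\theta_t/r)\le\sqrt2\rho$. Hence $D(a,a_\star)\le3\rho$.

Let $\mathcal C=\{x\in\mathbb S:\|x-u\|\le1/4\}$. After choosing signs, $a\in\mathcal C$, and every point of $\mathcal C$ is within distance $1/2$ of every $\theta_t/r$.

For $x\in\mathcal C$ put $g_t(x)=(I-xx^\top)M_tx$ and $\Delta=a-x$. Since $\Delta\perp a+x$, we have $|\langle\Delta,\theta_t\rangle|\le r\|\Delta\|/2$. Also $x^\top M_tx\ge3r^2/4$. Therefore
$$\begin{aligned}a^\top M_ta-x^\top M_tx&=2\langle g_t(x),\Delta\rangle+\langle\Delta,\theta_t\rangle^2-(x^\top M_tx)\|\Delta\|^2\\&\le2\langle g_t(x),\Delta\rangle-\tfrac{r^2}2\|\Delta\|^2.\end{aligned}\tag{7}$$

Renumber the remaining rounds from one and set $x_1=u$. In round $t$, probe $x_t$ at level $\gamma$ and form
$$\hat g_t=\frac{(1+\gamma)d}{2\sqrt\gamma}S_tX_t(I-x_tx_t^\top)e_{k_t}.$$
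By (2), this is unbiased for $g_t(x_t)$, and $\|\hat g_t\|\le dL/\sqrt\gamma$. With $\lambda_t=2/(r^2t)$, obtain $x_{t+1}$ by normalising $x_t+\lambda_t\hat g_t$ and moving to a nearest point of $\mathcal C$.

Neither operation increases the distance to $a$. Normalising is projection onto $\mathbb B$, because $\hat g_t\perp x_t$. For the second operation, a unit vector outside $\mathcal C$ with nearest point $x$ has the form $x\cos\beta+v\sin\beta$. Here $\beta\in[0,\pi]$ and $v$ is the outward normal at $x$ to the cone over $\mathcal C$. The claim follows from $\langle v,a\rangle\le0\le\langle x,a\rangle$.

Consequently,
$$2\langle\hat g_t,a-x_t\rangle\le\frac{\|a-x_t\|^2-\|a-x_{t+1}\|^2}{\lambda_t}+\lambda_t\|\hat g_t\|^2 .$$
Substitute this into (7) and sum. The distance terms telescope, and by (2) the regret is at most
$$\gamma nr^2+\frac{2d^2L^2(1+\log n)}{\gamma r^2}.$$
Take $\gamma=dL\sqrt{\log(n)/n}/r^2$. If this exceeds one, then the trivial bound $nr^2$ suffices. ∎

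The two adversaries differ only in the cost of finding $u$.

**Lemma 8.** *With probability at least $1-C/n$, the learner can find $u\in\mathbb S$ with $D(u,a_\star)\le0.15$ in $T$ rounds, provided that $T\le n$, where*

*(a) $T=Cd^2\log^3(n)/r^4$ against oblivious adversaries;*

*(b) $T=C(1+\rho^2d)d^2\log^3(n)/r^4$ against adaptive adversaries.*

*Proof of (a).* Run Algorithm 1 with $\gamma=10^{-4}/2$ for $m=\lceil CL^2d^2\log(ed)/r^4\rceil$ rounds. Let $\tau$ be a uniformly chosen round of the run. Theorem 6 gives $\mathbb E\langle A_\tau,\theta_\tau/r\rangle^2\ge1-2\cdot10^{-4}$. By Markov's inequality, $D(A_\tau,a_\star)\le0.04+\rho\le0.05$ with probability at least $3/4$.

Produce $\lceil C\log n\rceil$ such candidates independently. With probability at least $1-1/n$, more than half are within $D$-distance $0.05$ of $a_\star$. Return any candidate that is within $D$-distance $0.1$ of more than half of the candidates. ∎

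*Proof of (b).* We first find a correlation too large for the adversary to erase, and then amplify it.

**Step 1: Estimation in a random subspace.** Let $P$ project onto a uniformly random subspace of dimension $q=\min(d,\lceil C(\rho^2d+\log n)\rceil)$, and put $\beta=\|Pa_\star\|$. By Dasgupta and Gupta [2003, Lemma 2.2], we have $\beta\ge\frac12\sqrt{q/d}$ with probability at least $1-e^{-cq}$. If $q=d$, then $\beta=1$. So for large enough $C$, with probability at least $1-1/n$,
$$\beta\ge\max\big(\tfrac12\sqrt{q/d},\,100\rho\big).$$

Play $m=\lceil Cqd^2L^2\log(n)/r^4\rceil$ independent uniform unit vectors from the subspace, and set $Y_t=\frac{q(q+2)}2X_tA_tA_t^\top$. Conditionally on the past and $\theta_t$,
$$\mathbb EY_t=PM_tP+\tfrac12\|P\theta_t\|^2P,\qquad\|Y_t\|\le Cq^2L,\qquad\|\mathbb EY_t^2\|\le Cq^3L^2 .$$
By Lemma 13, the average $\bar Y$ is within $0.01r^2\beta^2$ of the average of the conditional means. Moreover,
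$$\|PM_tP-P\theta_\star\theta_\star^\top P\|\le r^2(2\beta\rho+\rho^2)\le0.03r^2\beta^2 .$$
On the subspace, $\bar Y$ is thus the sum of $P\theta_\star\theta_\star^\top P$, a multiple of the identity and an error of norm at most $0.04r^2\beta^2$. Its leading eigenvector $u$ satisfies $|\langle u,a_\star\rangle|\ge\beta/2$. After choosing signs,
$$s:=\langle u,a_\star\rangle\ge\max\big(2\rho,\,1/(4\sqrt d)\big).\tag{8}$$

**Step 2: Power iterations.** Given $u$ satisfying (8), probe it at level one for $m=\lceil Cd^2L^2\log(n)/r^4\rceil$ rounds. Put
$$g=\frac d{mr^2}\sum_tS_tX_te_{k_t}=\frac1{mr^2}\sum_tM_tu+\xi .$$
Each vector $dS_tX_te_{k_t}$ has conditional mean $M_tu$ and norm at most $dL$. Its inner product with $a_\star$ has conditional second moment at most $dL^2$. With $\varepsilon=1/400$, Lemma 13 gives $\|\xi\|\le\varepsilon$ and $|\langle\xi,a_\star\rangle|\le\varepsilon/\sqrt d$.

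Every weight $\langle u,\theta_t/r\rangle$ is at least $s-\rho\ge s/2$. Hence $g=b(a_\star+v)+\xi$ with $b\ge s/2$ and $\|v\|\le\rho$. The component of $g$ along $a_\star$ is at least $b/2$, and the orthogonal component has norm at most $b\rho+\varepsilon$.

Let $\psi$ and $\psi'$ be the angles that $u$ and $g$ make with $a_\star$. Then
$$\tan\psi'\le2\rho+\frac{4\varepsilon}s\le0.02+\frac{1+\tan\psi}{100}\le\max\Big(\frac{\tan\psi}2,\frac1{10}\Big).$$
Replacing $u$ by $g/\|g\|$ preserves (8). After $\lceil\log_2(40\sqrt d)\rceil$ iterations we have $D(u,a_\star)\le0.1$. A union bound over the uses of Lemma 13 completes the proof. ∎

*Proof of the upper bounds in Theorem 3.* Run the procedure of Lemma 8, followed by that of Lemma 7. The first costs at most $r^2\min(n,T)\le r^2\sqrt{nT}$, and its failure contributes at most $C$. The second costs at most $Cd\sqrt n\log n$. ∎

## 6 Lower bounds for a small radius

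Lemma 5 controls the displacement only on average. To control it in every round, we move the parameter rarely and use a different coupling. Between moves we need the following moment version of the lower bound of Lattimore and Hao [2021].

**Lemma 9.** *Suppose that $U\sim\sigma$ and $\theta_t=rU$ for $m$ rounds, where $m-1\le d^2/(48r^4)$. Then every policy satisfies $\mathbb E\langle A_t,U\rangle^4\le36/d^2$ for all $t\le m$.*

*Proof.* Let $b=\max_{t\le m}\|\langle A_t,U\rangle\|_4$. Fix a round $t$ attaining the maximum and put $Z=\langle A_t,U\rangle$. Given $(H_{t-1},A_t)$, the density of $U$ is proportional to $e^\ell$, where
$$\ell(u)=-\frac12\sum_{s<t}\big(X_s-r^2\langle A_s,u\rangle^2\big)^2 .$$
The euclidean gradient of $\ell$ at $U$ is $W=\sum_{s<t}\eta_sv_s$, with $v_s=2r^2\langle A_s,U\rangle A_s$.

The spherical Laplacian of $u\mapsto\langle a,u\rangle^4$ is $12\|a\|^2\langle a,u\rangle^2-4(d+2)\langle a,u\rangle^4$. Integration by parts on $\mathbb S$ and Hölder's inequality give
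$$(d+2)b^4\le3\,\mathbb EZ^2+\mathbb E\big[|Z|^3\|W\|\big]\le3b^2+b^3\|W\|_4 .$$

For fixed vectors $x,v$ and a standard Gaussian $\eta$, expanding shows that $\mathbb E\|x+\eta v\|^4\le(\|x\|^2+3\|v\|^2)^2$. By induction and Minkowski's inequality,
$$\|W\|_4^2\le3\sum_{s<t}\|v_s\|_4^2\le12(m-1)r^4b^2\le d^2b^2/4 .$$
The two displays imply that $b^2\le6/d$. ∎

*Proof of the lower bounds in Theorem 3.* First take a fixed uniform parameter with $r^4=\min(1,d^2/(48n))$. By Lemma 9 the learner earns at most $6nr^2/d\le nr^2/2$. This proves the oblivious bound.

Let $h=(d-2)\rho^2/12$. If $h<40$, then $\rho\sqrt d\le C$ and the adaptive bound follows as well. Assume from now on that $h\ge40$, and set
$$r^4=\min\Big(1,\frac{hd^2}{360n}\Big),\qquad m=\Big\lceil\frac{d^2}{48r^4}\Big\rceil .$$

**Step 1: An unconstrained adversary.** Sample $U_\star\sim\sigma$ and divide the rounds into blocks of length $m$. There are at most $1+h$ blocks. At the start of each block, couple the posterior of $U_\star$ with $\sigma$ using Lemma 11, and draw the second coordinate given that the first equals $U_\star$. Use this vector as $U_t$ throughout the block, with $\theta_t=rU_t$.

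Given the history before a block, the vector used in that block is uniform. Lemma 9 therefore gives $\mathbb E\langle A_t,U_t\rangle^4\le36/d^2$ in every round. In particular, the learner earns at most $6nr^2/d$. Comparing each observation with a standard Gaussian,
$$I(U_\star;H_n)\le\frac{r^4}2\sum_{t=1}^n\mathbb E\langle A_t,U_t\rangle^4\le\frac{18nr^4}{d^2}\le\frac h{20}.$$

**Step 2: The radius is rarely exceeded.** Let $\Lambda_t$ be the posterior density of $U_\star$ given $H_t$, relative to $\sigma$ and evaluated at $U_\star$. This is the likelihood ratio between the law of $(U_\star,H_t)$ and the product of its marginals. It is thus a martingale under the product law.

Let $\tau$ be the first time that $\Lambda_t>e^h$, or $n$ if there is none. Convexity of $x\log x$ and optional stopping give $\mathbb E\log\Lambda_\tau\le I(U_\star;H_n)$. Since $x\log x\ge-1$,
$$\mathbb P\Big(\max_{t\le n}\Lambda_t>e^h\Big)\le\frac{I(U_\star;H_n)+1}h\le\frac3{40}.$$
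By Lemma 11 and a union bound over the blocks,
$$\mathbb P\Big(\max_{t\le n}\|U_t-U_\star\|>\rho\Big)\le\frac3{40}+\sqrt2(1+h)e^{-h}\le\frac1{10}.$$

**Step 3: Enforcing the radius.** Modify the adversary to use $U_\star$ in any block whose sampled vector is further than $\rho$ from $U_\star$. The new adversary has radius $\rho$ and at most $h$ change points.

The two games can be coupled to agree with probability at least $9/10$. The learner therefore earns at most $nr^2(6/d+1/10)$ in the new game, while the action $U_\star$ earns at least $nr^2(1-\rho^2)$. For some fixed $U_\star$ the regret is at least
$$\frac{nr^2}3\ge c\min\big(n,(d+\rho d^{3/2})\sqrt n\big).\qquad∎$$

## 7 Discussion

**Limits of standard analyses.** Regret bounds for mirror descent with unbiased estimates are usually proved one round at a time, and so hold against adaptive adversaries. Theorem 1 shows that no analysis with this property can improve on $d^{3/2}\sqrt n$ for unrestricted sequences. The proof of Theorem 6 avoids the obstruction because its potential involves $\Pi_t$, which depends on future matrices.

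**Long horizons.** We have not determined $\mathfrak R_n^{\rm obl}(2)$. Up to logarithms, Theorem 2 improves on the adaptive rate when $d^2\ll n\ll d^5$. The exponent $2/3$ comes from probing all directions equally, including those already known to be poor.

**Knowledge of the players.** Algorithm 1 needs neither $r$ nor $\rho$, while the policies of Section 5 use this knowledge. Our adversaries do not know the policy, but they do see past rewards. This is automatic in bandit PCA. In the noisy model we leave open whether seeing past actions alone gives the same bounds.

## References

- A. Agarwal, O. Dekel and L. Xiao. Optimal algorithms for online convex optimization with multi-point bandit feedback. *COLT*, 2010.
- Z. Allen-Zhu and Y. Li. Follow the compressed leader: faster online learning of eigenvectors and faster MMWU. *ICML*, 2017.
- M. Blanchard, D. Ostrovskii and A. Saha. Bandit PCA with minimax optimal regret. arXiv:2607.10936, 2026.
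- S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms*, 2003.
- D. Garber. On the regret minimization of nonconvex online gradient ascent for online PCA. *COLT*, 2019.
- M. Hardt and E. Price. The noisy power method: a meta algorithm with applications. *NeurIPS*, 2014.
- B. Huang, K. Huang, S. Kakade, J. Lee, Q. Lei, R. Wang and J. Yang. Optimal gradient-based algorithms for non-concave bandit optimization. arXiv:2107.04518, 2021.
- K.-S. Jun, R. Willett, S. Wright and R. Nowak. Bilinear bandits with low-rank structure. *ICML*, 2019.
- W. Kotłowski and G. Neu. Bandit principal component analysis. *COLT*, 2019.
- T. Lattimore and B. Hao. Bandit phase retrieval. arXiv:2106.01660, 2021.
- R. Ma and T. Coleman. Generalizing the posterior matching scheme to higher dimensions via optimal transportation. *Allerton*, 2011.
- K. Marton. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. *Annals of Probability*, 1996.
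- E. Oja. Simplified neuron model as a principal component analyzer. *Journal of Mathematical Biology*, 1982.
- F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *Journal of Functional Analysis*, 2000.
- N. Rajaraman, Y. Han, J. Jiao and K. Ramchandran. Statistical complexity and optimal algorithms for non-linear ridge bandits. arXiv:2302.06025, 2023.
- O. Shayevitz and M. Feder. Optimal feedback communication via posterior matching. *IEEE Transactions on Information Theory*, 2011.
- V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 1965.
- D. Sutter, M. Berta and M. Tomamichel. Multivariate trace inequalities. *Communications in Mathematical Physics*, 2017.
- E. C. Titchmarsh. *The Theory of Functions*, second edition. Oxford, 1939.
- J. Tropp. Freedman's inequality for matrix martingales. *Electronic Communications in Probability*, 2011.

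## A Technical lemmas

The first lemma is Talagrand's transport inequality for the sphere, whose Ricci curvature is $d-2$.

**Lemma 10** (Otto and Villani, 2000). *Let $d\ge3$. Every probability measure $\mu$ on $\mathbb S$ has a coupling $(U,V)$ with $\sigma$ such that $\mathbb E\|U-V\|^2\le2\,\mathrm{KL}(\mu,\sigma)/(d-2)$.*

**Lemma 11.** *Let $d\ge3$ and $h=(d-2)\rho^2/12$, and let $\mu$ have density $f$ relative to $\sigma$. There is a coupling $(U,V)$ of $\mu$ and $\sigma$ such that*
$$\mathbb P\big(f(U)\le e^h\text{ and }\|U-V\|>\rho\big)\le\sqrt2e^{-h}.$$

*Proof.* We begin with the argument of Marton [1996]. Let $E,F\subset\mathbb S$ be at distance at least $\rho$. Apply Lemma 10 to $\sigma$ conditioned on each set and use the triangle inequality. This gives
$$\rho\le\sqrt{\tfrac2{d-2}}\Big(\sqrt{\log\tfrac1{\sigma(E)}}+\sqrt{\log\tfrac1{\sigma(F)}}\Big),$$
and hence $\sigma(E)\sigma(F)\le e^{-3h}$.

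Let $U'=U$ if $f(U)\le e^h$, and otherwise let $U'$ be a fresh uniform vector. The law $\mu'$ of $U'$ has density at most $2e^h$. By the theorem of Strassen [1965], $U'$ can be coupled with $V\sim\sigma$ so that
$$\mathbb P(\|U'-V\|>\rho)=\sup_E\big(\mu'(E)+\sigma(F_E)-1\big).$$
Here $E$ ranges over closed sets and $F_E$ is the set of points further than $\rho$ from $E$. Each term of the supremum is at most $\sqrt{\mu'(E)\sigma(F_E)}\le\sqrt2e^{-h}$. ∎

Both lemmas rest on minimising a lower semicontinuous cost over a compact set of couplings. The couplings can therefore be selected measurably as functions of $\mu$.

**Lemma 12** (Carleman; see Titchmarsh, 1939, §3.7). *If $f$ is a complex polynomial with $f(0)=1$ and $\lambda>0$, then*
$$\operatorname{Re}f'(0)\le\frac2{\pi\lambda}\int_{-\pi/2}^{\pi/2}\log|f(\lambda e^{i\phi})|\cos\phi\,\mathrm d\phi+\frac1\pi\int_0^\lambda\Big(\frac1{y^2}-\frac1{\lambda^2}\Big)\log|f(iy)f(-iy)|\,\mathrm dy .$$

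Carleman's formula states that the right side exceeds the left by $2\sum_j(|z_j|^{-2}-\lambda^{-2})\operatorname{Re}z_j$. The sum is over the zeros of $f$ with $|z_j|<\lambda$ and $\operatorname{Re}z_j>0$, so it is non-negative.

**Lemma 13** (Tropp, 2011). *Let $Z_1,\dots,Z_m$ be martingale differences taking values in matrices with at most $n$ rows and columns. Suppose that $\|Z_t\|\le R$, and that the conditional expectations of $Z_tZ_t^\top$ and $Z_t^\top Z_t$ have norm at most $v$. Then, with probability at least $1-n^{-2}$,*
$$\Big\|\frac1m\sum_{t=1}^mZ_t\Big\|\le C\Big(\sqrt{\frac{v\log n}m}+\frac{R\log n}m\Big).$$

## B Proof of Theorem 4

Algorithm 1 plays only unit vectors, so the upper bound is (6) with $L=1$.

For the lower bound, the adversary supplies its own noise. Let $\varepsilon\in(0,1/2]$ and
$$M_t=\tfrac12\xi_tP_t+\varepsilon U_tU_t^\top .$$
Here $P_t$ is a uniformly random projection of rank $p-1$, and $\xi_t$ has density $f(x)=140x^3(1-x)^3$ on $[0,1]$. Both are sampled independently in each round. Then $0\preceq M_t\preceq I$ and $M_t$ has rank at most $p$. The first term has the same expected reward for all unit vectors, so it does not affect the regret. We show that Lemma 5 applies with $\iota=C\delta$, where $\delta=\varepsilon^2/p^2$.

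**Step 1: Shifts of the noise.** Let $f_y(x)=f(x-y)$, $g(x)=\frac12e^{-|x|}$ and $q=f+\delta g$. Write $\Phi(a,b)=a\log(a/b)-a+b$. We claim that for $y\ge0$,
$$\mathrm{KL}\Big(f_y,\frac q{1+\delta}\Big)\le\int\Phi(f_y,q)\le\delta+Cy^2+Cy^4\log(e/\delta).\tag{9}$$
The first inequality follows from $\log(1+\delta)\le\delta$. For $y>1/4$, the second follows from $f_y/q\le Ce^y/\delta$.

For $y\le1/4$, let $J=[2y,1-2y]$. If $x\in J$ and $s=\min(x,1-x)$, then $f(x)\ge cs^3$ and $|f_y(x)-f(x)|\le Cys^2$. Hence on $J$,
$$\Phi(f_y,q)\le\frac{(f_y-f)^2}f+\delta g\le Cy^2+\delta g .$$
Outside $J$ we have $\Phi(f_y,q)\le f_y\log(C/\delta)+f+\delta g$, and both $f$ and $f_y$ have mass at most $Cy^4$ there. This proves (9).

**Step 2: Information in one round.** Fix $a\in\mathbb S$ and let $U\sim\sigma$. Given $P$, the observation is a known multiple of $\xi+Y$, where $Y=2\varepsilon\langle a,U\rangle^2/\|Pa\|^2$. The moments of the beta distribution give, for $p\ge10$,
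$$\mathbb E\langle a,U\rangle^8\le\frac{105}{d^4},\qquad\mathbb E\|Pa\|^{-8}=\prod_{j=1}^4\frac{d-2j}{p-1-2j}\le C\frac{d^4}{p^4}.$$
Thus $\mathbb EY^4\le C\delta^2$. Since $P$ is independent of $U$, (9) yields
$$I(U;X)\le I(U;X\mid P)\le\mathbb E\,\mathrm{KL}\Big(f_Y,\frac q{1+\delta}\Big)\le C\delta+C\delta^2\log(e/\delta)\le C\delta .$$

**Step 3: The regret.** By Lemma 5, every policy has regret at least
$$n\varepsilon\Big(1-\frac1d-\frac{Cn\varepsilon^2}{p^2d}\Big)$$
against some adaptive adversary. Taking $\varepsilon=\min(1/2,\,cp\sqrt{d/n})$ with $c$ small enough completes the proof. ∎
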